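# HOW MANY MOMENT EQUATIONS DETERMINE THE STEADY STATE OF AN OPEN REACTION NETWORK?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at what order the stationary moment equations of a stochastic reaction network, together with the requirement that the moments come from a distribution on the lattice, determine the steady state to a fixed accuracy as the system size $N$ grows. For mass-action networks in which every species flows in and out and a total mass is dissipated, we bound this order in terms of the deterministic rate equation. Order $O(N)$ always suffices, and order proportional to $N$ is necessary if there are two disjoint attractors. Suppose instead that the chain recurrent set consists of finitely many hyperbolic equilibria and periodic orbits, exactly one of them stable. Then order $O(\log N)$ suffices, and a bounded order suffices if there is no periodic orbit. A periodic orbit that lies on no algebraic hypersurface rules out bounded order. For two species with rational rate constants it forces order at least $(\log N)^c$. Without mass dissipation every order can fail: we give an ergodic bimolecular network whose full hierarchy of moment equations is solved by lattice distributions with different means.

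**Key words.** moment closure, reaction networks, admissible moments, metastability, limit cycles

**AMS subject classifications.** 60J27, 44A60, 92C42, 37B25

## 1. Introduction.

This paper studies the following problem. We write $p(f)$ for the expectation of $f$ under $p$.

**The closure order problem (COP).** *Let $L$ be the generator of a stochastic reaction network of size $N$ on the lattice of concentrations $\Omega_N=N^{-1}\mathbb N^n$. Let $\mathcal A_d(N)$ be the set of distributions $p$ on $\Omega_N$ such that $p(Lq)=0$ for every polynomial $q$ of degree at most $d$. Set*
$$\Delta(d,N)=\sup\{|p(f)-p'(f)|:\ p,p'\in\mathcal A_d(N),\ f\text{ is 1-Lipschitz}\}.$$
*Find the least order $d_\epsilon(N)$ at which $\Delta(d,N)\le\epsilon$.*

The equations $p(Lq)=0$ are the stationary moment equations. For a nonlinear network they involve moments of order above $d$, which a moment closure supplies by a formula. Strang [22] observed that approximate simulations can fail when the supplied moments are inadmissible, meaning that no distribution on the state space has them. He described the distributions of least total variance with a given mean and proposed such constraints as guard-rails for closures. The COP asks what all guard-rails of this kind can achieve together.

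The true stationary distribution lies in $\mathcal A_d(N)$. So does every steady state of every closure that is realized by lattice distributions, such as the maximum entropy closure [21]. An upper bound on $\Delta$ therefore bounds the error of all these closures at once. A lower bound limits every method that combines the moment equations through order $d$ with inequalities valid for all lattice distributions. These include the semidefinite bounds of [5], [9], [12], [19].

Earlier work suggests that the answer depends on the deterministic dynamics. Grima [10] estimated the error of the normal closure for monostable networks by a system size expansion. Schnoerr, Sanguinetti, and Grima [20] found numerically that this closure becomes valid at large size for monostable networks but not for bistable or oscillating ones. Error bounds for affine closures appear in [15]. Kuntz et al. [12] noted that semidefinite bounds carry no general guarantee of convergence. They named two obstacles: multiple stationary distributions, and the relaxation of the lattice to the orthant. We know of no earlier bounds on the growth of the necessary order with $N$.

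Theorem 2.1 identifies three regimes for open, mass-dissipating networks. The order is linear in $N$ when there are competing attractors. It is at most logarithmic when the recurrent dynamics consists of finitely many hyperbolic equilibria and periodic orbits with only one stable. It is bounded if, in addition, there is no periodic orbit, while a transcendental periodic orbit makes it unbounded. Section 3 shows that all three regimes occur. It also shows that without mass dissipation even the infinite hierarchy can leave the mean undetermined, although neither obstacle named in [12] is present (see Theorem 3.2).

## 2. Results.

Reaction $r$ has a reactant vector $\nu_r\in\mathbb N^n$, a stoichiometry vector $s_r$ with $\nu_r+s_r\in\mathbb N^n$, and a rate constant $\kappa_r>0$. For $N\ge1$ the mass-action generator is
$$Lf(z)=N\sum_r a_r(z)\,[f(z+s_r/N)-f(z)],\qquad a_r(z)=\kappa_r\prod_{i=1}^n\prod_{0\le j<\nu_{ri}}(z_i-j/N).$$
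Let $b=\max_r|\nu_r|_1$, and let $\mathcal P_d$ denote the polynomials of degree at most $d$. Members of $\mathcal A_d(N)$ are required to have finite moments of order $d+b-1$. The rate equation is $\dot z=F(z)$, where $F(z)=\sum_r\kappa_rz^{\nu_r}s_r$.

Except in section 3.3 we make two assumptions.

1. **Openness.** The reactions $\emptyset\to X_i$ and $X_i\to\emptyset$ are present for every species.
2. **Mass dissipation.** There are $w\in(0,\infty)^n$, $\eta\in(0,1)$, and $\beta,R>0$ such that, with $u=w\cdot z$,
$$\sum_r a_r(z)\,(w\cdot s_r+\eta|w\cdot s_r|)\le\beta(R-u)\quad\text{for all }N\ge1,\ z\in\Omega_N. \tag{2.1}$$

An open network satisfies (2.1) whenever the species can be given positive masses that only the inflows increase.

Letting $N\to\infty$ in (2.1) gives $w\cdot F\le\beta(R-u)$. Also $F_i>0$ where $z_i=0$. Thus $F$ points strictly into the simplex $K=\{z\ge0:u\le4R\}$, and every compact invariant subset of the orthant lies in $\{z>0:u\le R\}$. We write $\|f\|=\max_K|f|$.

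An *attractor* is a nonempty compact invariant subset of the orthant that is asymptotically stable. A periodic orbit is *transcendental* if no nonzero polynomial vanishes on it. We call the rate equation *hyperbolic* if its chain recurrent set $\mathcal C$ in the orthant is a finite union of hyperbolic equilibria and periodic orbits. The stable ones are *sinks*.

The letters $C,c$ denote positive constants that may change from line to line. They depend on the network, but not on $N$, $d$, $p$, or $\epsilon$.

**THEOREM 2.1 (closure order).** *Consider an open, mass-dissipating network. For every sufficiently small $\epsilon>0$ the following hold once $N$ is large enough.*

(a) *Always $d_\epsilon(N)\le CN$. If there are two disjoint attractors, then $d_\epsilon(N)\ge cN$.*

(b) *If the rate equation is hyperbolic with exactly one sink, then $d_\epsilon(N)\le C\log N$. If moreover it has no periodic orbit, then $d_\epsilon(N)\le C$.*

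(c) *If there is a transcendental periodic orbit, then $d_\epsilon(N)\to\infty$. If moreover $n=2$ and the rate constants are rational, then $d_\epsilon(N)\ge(\log N)^c$.*

Since $\Delta$ is nonincreasing in $d$, the theorem follows from Theorems 2.4, 2.5, 2.7, and 2.8 below. We begin with two lemmas. Let $S$ bound all of the numbers $|w\cdot s_r|$ and $|s_r|_1$.

**LEMMA 2.2 (mass estimate).** *There is $\theta>0$ such that, if $z\in\Omega_N$ and $\psi$ satisfies $\psi'>0$ and $|\psi''|\le\theta N\psi'$ within distance $S/N$ of $u$, then*
$$L[\psi(u)]\le\beta(R-u)\psi'(u). \tag{2.2}$$
*Every $p\in\mathcal A_d(N)$ satisfies*
$$\|u\|_{L^k(p)}\le C(1+k/N),\qquad 1\le k\le d-1. \tag{2.3}$$

*Proof.* Choose $e^{\theta S}=1+\eta$. Along any jump, $\psi'$ stays between $(1-\eta)\psi'(u)$ and $(1+\eta)\psi'(u)$. So (2.1) gives (2.2).

For even $j\le d-1$ take $\psi'(u)=u^j+A^j$ with $A=R+j/(\theta N)$. Then $|\psi''|/\psi'\le j/A\le\theta N$ everywhere, and hence $p((u-R)(u^j+A^j))\le0$. The integrand is at least $u^{j+1}/2$ for $u\ge2R$ and at least $-2A^{j+1}$ otherwise. Therefore $p(u^{j+1})\le(6A)^{j+1}$, which implies (2.3). ∎

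The chain is irreducible by openness. The functions $\psi$ just used satisfy the Foster–Lyapunov criteria [14]. So the chain is nonexplosive and has a unique stationary distribution $\pi$, with all moments finite. In particular $\pi\in\mathcal A_d(N)$ for every $d$.

The next lemma turns approximate solutions of the moment equations into exact ones. It is the source of both lower bounds.

**LEMMA 2.3 (correction).** *Let $p_0$ be a finitely supported distribution on $\Omega_N$, and let $\delta<1$. Suppose that*
$$|p_0(Lq)|\le\delta\,p_0(|Lq|)\quad\text{for all }q\in\mathcal P_d.$$
*Then $\mathcal A_d(N)$ contains a distribution proportional to $(1-h)p_0$, where $|h|\le\delta$.*

*Proof.* On the subspace $L\mathcal P_d$ of $L^1(p_0)$, the functional $f\mapsto p_0(f)$ has norm at most $\delta$. By the Hahn–Banach theorem it equals $f\mapsto p_0(hf)$ there for some $|h|\le\delta$. ∎

### 2.1. Competing attractors.

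**THEOREM 2.4 (every attractor carries a solution).** *Let $U$ be a neighborhood of an attractor. There is $c_U>0$ such that, for large $N$ and $d\le c_UN$, the set $\mathcal A_d(N)$ contains a distribution supported in $U$.*

If there are two disjoint attractors, choose neighborhoods $U_1,U_2$ at positive distance and test with $f=\operatorname{dist}(\cdot,U_1)$. This gives the lower bound in Theorem 2.1(a).

*Proof.* Constants in this proof may depend on $U$. By the converse Lyapunov theorem [24], there is a smooth proper function $W\ge0$ on the basin of the attractor that vanishes exactly on the attractor and has $F\cdot\nabla W<0$ elsewhere. Rescale it so that $B=\{W\le4\}$ lies in $U$ and in the interior of $K$. Let $L_0$ generate the chain on $B\cap\Omega_N$ in which jumps out of $B$ are suppressed. Let $p_0$ be a stationary distribution of this finite chain.

We first show that $p_0$ is nearly stationary for $L$, by the usual exponential estimate (cf. [8]). For $g=e^{tNW}$ with $0<t\le1$,
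$$Lg/g=N\big(tF\cdot\nabla W+O(t^2)\big)+O(1)\quad\text{on }B.$$
Fix $t$ so small that this is at most $-cN$ on $\{1\le W\le4\}$ for large $N$. Suppressed jumps increase $W$, so
$$0=p_0(L_0g)\le p_0(Lg)\le CNe^{tN}-cNe^{2tN}p_0(W\ge2).$$
Hence $p_0(W\ge2)\le Ce^{-tN}$. All suppressed jumps start in $\{W\ge2\}$. So for every bounded function $f$ on $K$,
$$|p_0(Lf)|=|p_0((L-L_0)f)|\le CNe^{-tN}\|f\|. \tag{2.4}$$

Next we bound $p_0$ from below on a cube. A most likely point $z_0$ has $p_0(z_0)\ge cN^{-n}$, so $W(z_0)<2$. For small $h>0$, independent of $N$, the cube $z_0+[0,h]^n$ lies in $B$. Inflows have rate at least $cN$, while the total rate in $B$ is at most $CN$. The balance equations therefore give $p_0(z+e_i/N)\ge c\,p_0(z)$ within the cube. Thus $p_0\ge cN^{-n}e^{-C_1hN}$ at its lattice points, with $C_1$ independent of $h$. Fix $h$ with $C_1h\le t/4$.

Let $1\le d\le hN$, and let $q\in\mathcal P_d$ satisfy $q(z_0)=0$. Put $\ell=\lfloor hN/d\rfloor/N\ge h/(2d)$, and interpolate $q$ on the grid $z_0+\ell\{0,\dots,d\}^n$. In each coordinate the absolute values of the Lagrange basis polynomials sum on $K$ to at most
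$$\frac{(2\operatorname{diam}K/\ell)^d}{d!}\le\Big(\frac{4e\operatorname{diam}K}{h}\Big)^d.$$
So $|q|\ge C_2^{-d}\|q\|$ at some grid point. This point is reached from $z_0$ by at most $nhN$ inflow jumps within the cube. Along one of them $q$ changes by at least $C_2^{-d}\|q\|/(nhN)$. Now
$$L(q^2)-2qLq=N\sum_ra_r(z)\,[q(z+s_r/N)-q(z)]^2 .$$
Keeping only that one jump, we obtain
$$p_0\big(L(q^2)-2qLq\big)\ge cN^{-n-1}e^{-tN/4}C_2^{-2d}\|q\|^2\ge e^{-tN/2}\|q\|^2,$$
provided that $d\le c_UN$ and $N$ is large.

By (2.4) the left side is at most $CNe^{-tN}\|q\|^2+2\|q\|\,p_0(|Lq|)$. Hence $p_0(|Lq|)\ge e^{-tN/2}\|q\|/4$. Comparing this with (2.4) for $f=q$, we see that Lemma 2.3 applies with $\delta=CNe^{-tN/2}$. ∎

**THEOREM 2.5 (linear order suffices).** *If $d\ge CN$, then $\Delta(d,N)\le e^{-cd}$.*

*Proof.* We use the counts $x=Nz$, and write $|x|=|x|_1$. Fix $p\in\mathcal A_d(N)$. Set $J=\lfloor(d-1)/(16n)\rfloor$ and $E(y)=\sum_{j\le8J}y^j/j!$. By (2.3) and Minkowski's inequality, a small constant $\alpha>0$ satisfies
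$$\big\|E(\alpha(|x|+S))\big\|_{L^{2n}(p)}\le\sum_{j\le 8J}\frac{(C\alpha)^j(N+j)^j}{j!}\le e^N+2. \tag{2.5}$$

We first approximate indicator functions by polynomials. For $|\omega|\le\pi$ put $\zeta=i\omega/(i\omega-\alpha)$, so that $|\zeta|\le1-c$ and $|1-\zeta|\le1$. The generating function of the Laguerre polynomials $\mathcal L_k$ gives
$$e^{i\omega y/\alpha}=(1-\zeta)\sum_{k\ge0}\zeta^k\mathcal L_k(y).$$
Truncation at $k=J$ causes an error of at most $Ce^{-cJ}E(y)$ for all $y\ge0$. For $y\le8J$ this follows from $|\mathcal L_k(y)|\le e^{y/2}$ [23, (7.21.3)] and from $e^{y/2}\le2E(y/2)$, which is Markov's inequality for a Poisson variable. For $y\ge8J$ and $k\le J$, the explicit formula for $\mathcal L_k$ gives $|\mathcal L_k(y)|\le2^ky^J/J!$. The error is then at most $3\cdot2^Jy^J/J!$, whereas $E(y)\ge y^{2J}/(2J)!\ge4^Jy^J/J!$.

Substitute $y=\alpha x_i$, apply Fourier inversion in $\omega$, and multiply over the coordinates. For each $a\in\mathbb N^n$ this gives $q_a\in\mathcal P_{nJ}$ with
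$$|q_a(x)-\mathbf 1_a(x)|\le Ce^{-cJ}E(\alpha|x|)^n\quad\text{on }\mathbb N^n.$$
We have $p(Lq_a)=0$, and the total jump rate is at most $CN(1+u)^b$. So (2.3), (2.5), and the Cauchy–Schwarz inequality yield
$$|p(L\mathbf 1_a)|\le e^{CN-cd}\quad\text{for all }a. \tag{2.6}$$

Now let $f$ be 1-Lipschitz in $z$ with $\pi(f)=0$, so that $|f|\le C(1+u)$. Let $\tau$ be the hitting time of the origin for the chain $Z_t$, and put $\phi(z)=\mathbb E_z\int_0^\tau f(Z_t)\,dt$. Then $L\phi=-f$. At the origin this identity uses $\pi(f)=0$.

From a state with $u\le2R$, the probability that all molecules flow out in unit time while no other reaction fires is at least $e^{-CN}$. So the expected time spent in $\{u\le2R\}$ before $\tau$ is at most $e^{CN}$. Since $Lu\le-c(1+u)+C\mathbf 1_{\{u\le2R\}}$, Dynkin's inequality gives $|\phi|\le e^{CN}(1+u)$.

Finally split $\phi$ at $|x|=d$ in the identity $p(f)=-p(L\phi)$. By (2.6), the part with $|x|\le d$ contributes at most $(d+1)^{n+1}e^{CN-cd}$. The other part contributes at most $e^{CN}p(|x|\ge d/2)^{1/2}$. For $d\ge CN$ this probability is at most $e^{-cd}$, by (2.3) with $k$ a small multiple of $d$. Thus $|p(f)|\le e^{CN-cd}$, and the theorem follows after adjusting the constants. ∎

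### 2.2. A single sink.

Suppose that the rate equation is hyperbolic with one sink $\Gamma_0$. Unstable equilibria and cycles carry invariant measures of the rate equation, and only the $O(1/N)$ noise term in $L$ can exclude them. Using noise to remove unstable sets from polynomial bounds is an idea of Fantuzzi et al. [6]. Our task is to control the degree of the polynomial as the noise vanishes.

Let $D(z)=\sum_r\kappa_rz^{\nu_r}s_rs_r^T$, which is positive definite on $K$ by openness. Taylor's formula gives
$$Lf=F\cdot\nabla f+\frac1N\Big(F^{(1)}\cdot\nabla f+\frac12\operatorname{tr}(D\nabla^2f)\Big)+O(N^{-2})\quad\text{on }K. \tag{2.7}$$
Here $F^{(1)}$ is a fixed polynomial field. The implied constant is proportional to a bound on the first three derivatives of $f$ within distance $S/N$. Put $\rho=\operatorname{dist}(z,\mathcal C)$ and $\rho_0=\operatorname{dist}(z,\Gamma_0)$.

**LEMMA 2.6 (adapted Lyapunov function).** *There is a real analytic function $Q$ on $\mathbb R^n$ such that*

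(i) *$\nabla Q=0$ on $\mathcal C$, and $F\cdot\nabla Q\le-c\rho^2$ on $K$;*

(ii) *$\operatorname{tr}(D\nabla^2Q)<0$ on every unstable component of $\mathcal C$;*

(iii) *$c\rho_0^2\le Q\le C\rho_0^2$ on $K$.*

*If there is no periodic orbit, then $Q$ can be taken to be a polynomial.*

The proof is in Appendix A.

**THEOREM 2.7 (concentration at the sink).** *Suppose that the rate equation is hyperbolic with one sink. For large $N$ and $d\ge C\log N$, every $p\in\mathcal A_d(N)$ satisfies $p(\rho_0^2)\le C/N$, and $\Delta(d,N)\to0$ as $N\to\infty$. If there is no periodic orbit, the same holds at a fixed order $d_0$, and $\Delta(d_0,N)\le CN^{-1/2}$.*

*Proof.* Let $\Phi=Q^2$. By (2.7) and (i),
$$L\Phi\le Q\Big[-c\rho^2+\frac{\operatorname{tr}(D\nabla^2Q)+C\rho}{N}\Big]+\frac{C\rho^2}N+\frac C{N^2}\quad\text{on }K.$$
Let $N$ be large. Near $\Gamma_0$ the right side is at most $-c\rho^4+C/N^2$, by (iii). Near the rest of $\mathcal C$ it is at most $-c\rho^2-c/N$, by (ii) and (iii). Elsewhere on $K$ it is at most $-c$. Since $\rho^4\ge2\rho^2/N-N^{-2}$, these bounds combine to
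$$L\Phi\le-c\rho^4-\frac{c\rho_0^2}N+\frac C{N^2}\quad\text{on }K. \tag{2.8}$$

If there is no periodic orbit, put $\Phi_k=\Phi$ and $k=\deg\Phi$. Otherwise let $\Phi_k$ be the Chebyshev expansion of $\Phi$, truncated at total degree $k=\lceil C\log N\rceil$, on a cube containing $K$ in its interior. By analyticity the $C^3$ error decays exponentially in $k$, so we may take it to be at most $N^{-2}$. In both cases $\Phi_k$ satisfies (2.8).

The polynomial $L\Phi_k$ has degree at most $k+b$ and is bounded by $C$ on $K$. Chebyshev's growth inequality, applied along rays from the origin, gives
$$|L\Phi_k|\le C(u/R)^{k+b}\le C\Big(\frac u{3R}\Big)^{5(k+b)}\quad\text{for }z\ge0,\ u\ge4R. \tag{2.9}$$

We now add a polynomial in $u$ that dominates (2.9) without spoiling (2.8). Let $P(u)=\prod_j(u-w\cdot z_j)$, where $z_j$ runs over the equilibria. Its zeros are at most $R$. Define $\psi$ by
$$\psi'(u)=P(u)^4\Big(\frac u{3R}\Big)^m,\qquad m=5(k+b)+m_0.$$
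Take $m_0$ to be a large constant if there is no periodic orbit, and a large multiple of $\lceil\log N\rceil$ otherwise.

For $u\le2R$, formula (2.7) gives
$$|L\psi|\le Cm^2(5/6)^m\big(P(u)^4+N^{-2}\big).$$
With no periodic orbit, $|P(u)|\le C\rho$, so (2.8) absorbs this term. In the other case the term is at most $N^{-2}$. For $u\ge2R$, estimate (2.2) applies because $m=o(N)$. It gives $L\psi\le-c(u/3R)^m$. By (2.9) and the choice of $m_0$, we get $L(\Phi_k+\psi)\le-c\rho_0^2$ for $u\ge4R$.

Thus the polynomial $q=\Phi_k+\psi$ satisfies
$$Lq\le-\frac{c\rho_0^2}{N}+\frac C{N^2}\quad\text{on all of }\Omega_N.$$
Its degree is $O(\log N)$, and is bounded if there is no periodic orbit. The equation $p(Lq)=0$ now gives $p(\rho_0^2)\le C/N$.

If $\Gamma_0$ is a point, it follows that $\Delta\le CN^{-1/2}$. If $\Gamma_0$ is a periodic orbit, take any $p_N\in\mathcal A_{d_N}(N)$ with $d_N\ge C\log N$. By (2.3), each fixed moment is bounded along the sequence. Every weak limit $\mu$ is supported on $\Gamma_0$ and satisfies $\mu(F\cdot\nabla q)=0$ for all polynomials $q$. So $\mu$ is the unique invariant probability measure on $\Gamma_0$. Bounded second moments make the convergence uniform over 1-Lipschitz test functions, and hence $\Delta\to0$. ∎

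### 2.3. Transcendental oscillations.

For a transcendental periodic orbit $\Gamma$ define
$$\omega(d)=\min\Big\{\max_\Gamma|q|:\ q\in\mathcal P_d,\ \|q\|=1\Big\}\in(0,1].$$

**THEOREM 2.8 (oscillation forces unbounded order).** *If $N\ge Cd^4/\omega(d)$, then $\Delta(d,N)\ge c$. If $n=2$ and the rate constants are rational, then $\omega(d)\ge\exp(-(2d)^C)$.*

*Proof.* The second claim is proved in Appendix B. For the first, let $T$ be the period of $\Gamma$ and $\mu_1$ its invariant probability measure. By Brouwer's theorem there is an equilibrium $z_*$ in $K$. Put $\mu_2=(\mu_1+\delta_{z_*})/2$. Both measures annihilate $F\cdot\nabla q$ for every $q$.

Fix $i\in\{1,2\}$, and let $p_0$ be the image of $\mu_i$ under rounding $z\mapsto z'$ to $\Omega_N$. By Markov's polynomial inequality on the convex body $K$, the first two derivatives of $q\in\mathcal P_d$ are at most $Cd^4\|q\|$ there. So $|Lq(z')-F\cdot\nabla q(z)|\le Cd^4\|q\|/N$ on the support of $\mu_i$.

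Subtract a constant so that $q$ vanishes at a point of $\Gamma$. Then $\mu_1(|F\cdot\nabla q|)\ge\max_\Gamma|q|/T$, and therefore
$$|p_0(Lq)|\le\frac{Cd^4}{N}\|q\|,\qquad p_0(|Lq|)\ge\Big(\frac{\omega(d)}{2T}-\frac{Cd^4}N\Big)\|q\|.$$
If $N\omega(d)/d^4$ is large, Lemma 2.3 applies with $\delta$ as small as we please. The two resulting members of $\mathcal A_d(N)$ are separated by $f=|z-z_*|$, since $\mu_1(f)=2\mu_2(f)>0$. ∎

## 3. Special cases.

### 3.1. One species.

The Schlögl network $\emptyset\rightleftharpoons X$, $2X\rightleftharpoons3X$ satisfies (2.1), because the cubic loss dominates. If $F$ has a single positive root and that root is simple, the closure order is bounded. For $F(z)=-(z-1)(z-2)(z-3)$ it is $\Theta(N)$. Through order $cN$, the moment equations then have exact admissible solutions with mean concentration near $1$, and others with mean concentration near $3$.

### 3.2. Two species.

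A hyperbolic rate equation has at least one sink (see Appendix A). Theorem 2.1 therefore gives a trichotomy.

**COROLLARY 3.1.** *Consider an open, mass-dissipating network with two species and rational rate constants. Suppose that its rate equation is hyperbolic and has no algebraic periodic orbit. For small $\epsilon$ and large $N$, exactly one of the following holds.*

1. *There is one sink and no periodic orbit, and $d_\epsilon(N)\le C$.*
2. *There is one sink and a periodic orbit, and $(\log N)^c\le d_\epsilon(N)\le C\log N$.*
3. *There are at least two sinks, and $cN\le d_\epsilon(N)\le CN$.*

We check that the second case occurs. For rational $a$ slightly above $1/2$, let $V$ be the FitzHugh–Nagumo field
$$\dot x=y-x^3+ax,\qquad \dot y=-x-y/2.$$
Its only equilibrium is a hyperbolic source at the origin. It is equivalent to
$$\ddot x+(3x^2-a+\tfrac12)\dot x+(1-\tfrac a2)x+\tfrac12x^3=0,$$
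so Liénard's theorem [18] gives a unique periodic orbit. This orbit is born in a nondegenerate supercritical Hopf bifurcation at $a=1/2$. Hence it is small, stable, and hyperbolic.

*The orbit is transcendental.* We argue in the manner of [4], [16]. Suppose that an irreducible real polynomial $G$ vanishes on the orbit. By Bézout's theorem $V\cdot\nabla G=kG$ for a polynomial $k$. Comparing the highest powers of $y$ shows that $k$ depends only on $x$ and that $G$ may be taken monic in $y$. Its degree $m$ in $y$ is at least $2$, because the orbit is closed. Factor $G=\prod_i(y-y_i(x))$ into Puiseux series at $x=\infty$. Then
$$(y_i-x^3+ax)\,y_i'=-x-y_i/2,\qquad k=-\frac m2-\sum_iy_i'.$$
Comparing leading terms shows that each $y_i$ is either bounded or asymptotic to $x^3$. In the latter case
$$y_i=x^3-ax-\frac{x+y_i/2}{y_i'}=x^3-\Big(a+\frac16\Big)x+o(x).$$
There is at most one such series, since the middle expression lowers the degree of the difference of two of them by at least $2$. Bounded series have $y_i'=o(1)$. So $k$ equals $-m/2$ or $-m/2-3x^2+a+1/6$, and in either case $k(0)<0$. But the lowest homogeneous part of $G$ shows that $k(0)$ is a nonnegative integer combination of the eigenvalues at the source. This is a contradiction.

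*The field comes from a network.* Put $z_1=x+2$ and $z_2=y-x+4$. In these coordinates
$$V_1(0,z_2)=z_2+2-2a,\qquad V_2(z_1,0)=x^3-(a+\tfrac52)x+6,\qquad V_1+V_2=5-\tfrac32z_1-\tfrac12z_2.$$
The second polynomial is positive for $z_1\ge0$. By Pólya's theorem its product with $(1+z_1)^j$ has positive coefficients for some $j$. Let $F=(1+z_1)^jV$, which has the same orbits in the quadrant. Each $F_i$ has a positive constant term, and its monomials with negative coefficient contain $z_i$.

Realize each term $(c_1,c_2)z^\nu$ of $F$ by reactions with reactant vector $\nu$ and stoichiometries among $\pm e_1,\pm e_2,\pm(e_1-e_2)$. Use the last pair as far as possible, so that the rate constants of the others sum to $|c_1+c_2|$. Take $w=(1,1)$ and $\eta=1/2$. On the left of (2.1), the terms containing $z_2$ are nonpositive and include $-z_2/4$. The remaining terms form a nonconstant polynomial in $z_1$ with leading coefficient $-3/4$ and coefficients bounded in $N$. So (2.1) holds. Adding $X_i\to\emptyset$ and $X_i\to2X_i$ at equal small rational rates makes the network open, preserves (2.1), and leaves $F$ unchanged.

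### 3.3. A network without mass dissipation.

Consider the open network with four species and the further reactions
$$2X_1\to2X_1+X_2,\qquad 2X_2\to2X_2+X_3,\qquad X_3+X_4\to X_3. \tag{3.1}$$
All rate constants equal $1$, except that $X_2$ flows out at rate $10$. The rate equation is triangular and has a globally attracting hyperbolic equilibrium.

**THEOREM 3.2 (failure at every order).** *For each $N\ge1$, the network (3.1) is exponentially ergodic, and its stationary distribution $\pi$ has all moments finite. Yet there is $p\in\bigcap_d\mathcal A_d(N)$ under which the mean of $X_4$ differs from its mean under $\pi$.*

*Proof.* We use counts $x$ and allow constants to depend on $N$. Give $x_1,\dots,x_4$ the weights $1,3,7,1$, and let $\Phi=x_1^{21k}+x_2^{7k}+x_3^{3k}+x_4^{21k}$. The last reaction in (3.1) decreases $\Phi$. Apart from the leading outflow terms, all other terms of $L\Phi$ have weight below $21k$. So $L\Phi\le C_k-c\Phi$ for every $k\ge1$. By [14], all moments of $\pi$ are finite. Moreover, expectations of polynomials converge exponentially fast, with a prefactor polynomial in the initial state.

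*Step 1: heavy tails.* Let $h(x)$ be the probability that an excursion from the origin visits $x$. We claim that
$$h(0,0,\ell,i)\ge\exp(-C\ell^{0.3})\quad\text{for }\ell\ge1,\ i\in\{0,1\}. \tag{3.2}$$
It suffices to treat large $\ell$. Put $m=\lceil\ell^{0.28}\rceil$. With probability at least $(Cm^2)^{-m}$, the first $m$ jumps are inflows of $X_1$. Restart the clock. With probability at least $e^{-Cm}$, the count $X_1$ stays at $m$ until time $2$ and is zero at time $3$, and no inflow occurs before time $6\log m$.

Condition on this event, which involves only the inflows and the outflow of $X_1$. Poisson and binomial tail bounds show that, with probability $1-o(1)$:

- At least $cm^2$ molecules of $X_2$ live throughout $[1,2]$. At most $Cm^2$ are made, and all are gone by time $t_1=\frac14\log m$.
- At least $cm^4$ molecules of $X_3$ are made during $[1,2]$, and at least $cm^{3.75}>\ell$ of these survive to $t_1$.
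- At most $Cm^4\log m$ molecules of $X_3$ are made, and all are gone by time $6\log m$.

The excursion then passes through $(0,0,\ell,0)$. From that state the next jump is an inflow of $X_4$ with probability at least $c/\ell$. This proves (3.2).

*Step 2: a signed measure whose moments all vanish.* This is a lattice version of Stieltjes's indeterminacy phenomenon. Set
$$\zeta_k=k^3\prod_{j\ge1,\ j\ne k}(1-k^3/j^3)^{-1}.$$
Riemann sums for $\int_0^\infty\log|1-t^{-3}|\,dt=\pi/\sqrt3$ give $|\zeta_k|\le Ce^{-ck}$. For $k\le M$, let $\zeta_k^M$ be the same expression with the product restricted to $j\le M$. Then $|\zeta_k^M|\le|\zeta_k|$.

The function $\sum_{k\le M}\zeta^M_ke^{-k^3s}$ is the density of a sum of independent exponential variables with rates $1^3,\dots,M^3$. It is nonnegative and vanishes to order $M-1$ at $s=0$. By dominated convergence,
$$\sum_k\zeta_kk^{3j}=0\quad(j\ge0),\qquad g(s):=\sum_k\zeta_ke^{-k^3s}\ge0\quad(s>0).$$
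The function $g$ is analytic and not identically zero. The signed measure
$$\sigma=\sum_k\zeta_k\big(\delta_{(0,0,k^3,1)}-\delta_{(0,0,k^3,0)}\big)$$
annihilates every polynomial.

*Step 3: the spurious solution.* Let $G_x$ be the expected occupation measure of the chain started at $x$ and stopped at the origin. Since $\pi$ is proportional to the occupation measure of an excursion, $h(x)G_x\le C\pi$. By (3.2), the signed measure $\xi=\sum_x\sigma(x)G_x$ satisfies
$$|\xi|\le C\sum_ke^{-ck+Ck^{0.9}}\,\pi\le C\pi .$$
For polynomially bounded $\phi$, the balance equations for $G_x$ give $G_x(L\phi)=\phi(0)-\phi(x)$, all sums being absolutely convergent. Hence
$$\xi(L\phi)=-\sigma(\phi). \tag{3.3}$$
This vanishes for every polynomial $\phi$. For small $\alpha>0$, the normalization $p$ of $\pi+\alpha\xi$ therefore belongs to every $\mathcal A_d(N)$.

It remains to show that $\xi(f)\ne0$ for $f=x_4-\pi(x_4)$. The function $\phi(x)=\int_0^\infty\mathbb E_xf(X(t))\,dt$ is polynomially bounded and solves $L\phi=-f$. So $\xi(f)=\sigma(\phi)$ by (3.3). A molecule of $X_4$ affects no other molecule. Thus $\phi(0,0,\ell,1)-\phi(0,0,\ell,0)$ is the expected lifetime of the extra molecule, namely
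$$\int_0^\infty e^{-t}\,\mathbb E\exp\Big(-\frac1N\int_0^tX_3\Big)dt=\int_0^\infty B(t)e^{-\ell s(t)}\,dt .$$
Here $0<B(t)\le e^{-t}$ does not depend on $\ell$. Each initial molecule of $X_3$ contributes the factor $e^{-s(t)}=\mathbb E\,e^{-\min(t,\mathcal E)/N}$, where $\mathcal E$ is a standard exponential variable. Since $s$ is strictly increasing,
$$\xi(f)=\int_0^\infty B(t)\,g(s(t))\,dt>0.\qquad∎$$

## 4. Discussion.

For open, mass-dissipating networks with hyperbolic dynamics and one sink, admissibility is enough to make a closure accurate at steady state. At bounded or logarithmic order, the choice of closure formula no longer matters for large $N$. With competing attractors, no admissibility constraints can determine the weights of the attractors before order $cN$. At that order the number of moment equations is comparable to the number of lattice points in $K$. This supports the distinction between monostable, oscillating, and bistable networks observed in [20].

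The lower bounds concern what the equations and admissibility imply. They do not prevent a closure tailored to one network from being accurate. The upper bounds use exact admissibility on the lattice, and we have not proved them for semidefinite relaxations.

The gap between $(\log N)^c$ and $\log N$ remains open. For chaotic rate equations without competing attractors, our only upper bound is the linear one. Networks with conservation laws are also not covered.

## Appendix A. The adapted Lyapunov function.

We prove Lemma 2.6. The construction adapts Meyer's energy functions [13] to the noise and then makes them analytic. Let $\Gamma_j$ be the components of $\mathcal C$.

*Local models.* Near $\Gamma_j$ write $z=\gamma+v_s+v_u$, with $\gamma\in\Gamma_j$ and $v_s,v_u$ in the stable and unstable spaces at $\gamma$. Let $\varphi_t$ be the flow, and put
$$q_j(z)=\int_0^\infty|d\varphi_t(\gamma)v_s|^2dt-A\int_{-\infty}^0|d\varphi_t(\gamma)v_u|^2dt .$$
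Then $q_j=O(\rho^2)$, and near $\Gamma_j$
$$F\cdot\nabla q_j=-|v_s|^2-A|v_u|^2+O(\rho^3)\le-c\rho^2 .$$
If $\Gamma_j$ is unstable, the second integral has a nonzero positive semidefinite Hessian on $\Gamma_j$. Since $D$ is positive definite, a large $A$ gives $\operatorname{tr}(D\nabla^2q_j)<0$ there.

*A smooth function.* For a smooth flow on a closed manifold, Conley's theorem [3], [7] gives a smooth function whose differential vanishes on the chain recurrent set and whose derivative along the flow is negative elsewhere. Since $F$ points strictly into the convex set $K$, it extends from a neighborhood of $K$ to a sphere with one additional chain recurrent point, a source. We obtain $Q_0$ with $\nabla Q_0=0$ on $\mathcal C$ and $F\cdot\nabla Q_0<0$ on $K\setminus\mathcal C$. Adding small multiples of the $q_j$, cut off to neighborhoods of the $\Gamma_j$, gives a function $Q_1$ satisfying (i).

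Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi=\chi_0(\delta\log\rho^2)$. Near each $\Gamma_j$ replace $Q_1$ by
$$Q_2=(1-\chi)Q_1+\chi\,(Q_1(\Gamma_j)+q_j).$$
Invariance of $\Gamma_j$ gives $|F\cdot\nabla\rho^2|\le C\rho^2$, so $|F\cdot\nabla\chi|\le C\delta$. The two interpolated functions differ by $O(\rho^2)$. Hence $F\cdot\nabla Q_2\le(-c+C\delta)\rho^2$. For small $\delta$, the function $Q_2$ satisfies (i) and (ii).

*An analytic function.* The set $\mathcal C$ is a finite disjoint union of compact analytic submanifolds. By Cartan's theorems [2], every analytic function on $\mathcal C$ extends analytically to $\mathbb R^n$. Also, there are finitely many analytic functions $h_\alpha$ on $\mathbb R^n$ whose common zero set near $K$ is $\mathcal C$ and whose differentials span its conormal spaces. If $\mathcal C$ is finite, polynomials serve both purposes.

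Let $g$ be an analytic extension of the function equal to $j$ on $\Gamma_j$. Choose a univariate polynomial $H$ with $H(j)=Q_2(\Gamma_j)$ and $H'(j)=0$. Then $Q_2-H(g)$ and its gradient vanish on $\mathcal C$. By Taylor's formula and a partition of unity,
$$Q_2=H(g)+\sum_{\alpha,\alpha'}h_\alpha h_{\alpha'}v_{\alpha\alpha'}$$
near $K$, with smooth $v_{\alpha\alpha'}$. Define $Q$ by replacing each $v_{\alpha\alpha'}$ with a polynomial close to it in $C^2(K)$. Both $h_\alpha$ and $F\cdot\nabla h_\alpha$ vanish on $\mathcal C$. So $F\cdot\nabla(Q-Q_2)$ is bounded by an arbitrarily small multiple of $\rho^2$, and (i) and (ii) persist.

*Property* (iii). The set $K$ is forward invariant, so by (i) the minimum of $Q$ on $K$ is attained only on $\mathcal C$. By (ii) it is not attained on an unstable component. In particular a sink exists, since we have not yet used any assumption on the sinks. If $\Gamma_0$ is the only sink, normalize $Q(\Gamma_0)=0$. Then $Q>0$ on $K\setminus\Gamma_0$. Near $\Gamma_0$,
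$$Q(z)\ge c\int_0^1\rho(\varphi_tz)^2dt\ge c\rho_0(z)^2 .$$
The upper bound holds because $\nabla Q=0$ on $\Gamma_0$. ∎

## Appendix B. Polynomials on a transcendental planar cycle.

We prove the bound on $\omega(d)$ in Theorem 2.8. The argument combines a Wronskian, as in [17], with elimination. See [1] for related estimates for foliations over number fields.

Rescale time so that $F$ has integer coefficients, and write $\partial=F\cdot\nabla$. The periodic solution $\gamma(t)$, of period $T$, extends holomorphically to a closed strip $|\operatorname{Im}t|\le2\tau$. Say that a polynomial has *size* at most $H\ge2$ if its degree is at most $H$ and its coefficients have modulus at most $e^H$. For $g\ne0$ put
$$m(g)=\frac1T\int_0^T\log|g(\gamma(t))|\,dt .$$
This is finite because $\Gamma$ is transcendental, and it is additive over products.

*Step 1. If $g\neq0$ has size at most $H$, then*
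$$\log\max_\Gamma|\partial^jg|\le c\,m(g)+CH+Cj\log(j+2). \tag{B.1}$$
The function $v=\log|g\circ\gamma|-CH$ is periodic, subharmonic, and nonpositive on the strip. Modulo the period, each half of the strip is an annulus. Its Poisson kernel, seen from its middle circle, is bounded below. So on the lines $\operatorname{Im}t=\pm\tau$, the function $v$ is at most $c$ times its mean over the real period. The maximum principle extends this bound to $|\operatorname{Im}t|\le\tau$. Cauchy's estimates then give (B.1).

*Step 2. A nonzero integer polynomial $g$ of size at most $H$ has $m(g)\ge-H^C$.* By Gelfond's inequality the factors of $g$ in $\mathbb Z[z_1,z_2]$ have size at most $CH$. There are at most $H$ nonconstant irreducible factors, and constant factors have $m\ge0$. So we may assume that $g$ is irreducible and nonconstant.

By the Darboux–Jouanolou theorem [11], a planar polynomial field with infinitely many irreducible invariant algebraic curves has a rational first integral. That would make $\Gamma$ algebraic. Hence only finitely many irreducible $g$ divide $\partial g$, and these satisfy $m(g)\ge-C$.

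Otherwise $g$ and $\partial g$ are coprime. Suppose that $g$ involves $z_2$, the other case being symmetric. Their resultant in $z_2$ is a nonzero integer polynomial in $z_1$ of degree at most $CH^2$. It equals $Ag+B\,\partial g$, with $A$ and $B$ of size at most $H^C$. The projection of $\Gamma$ to the $z_1$ axis is an interval of positive length. By Chebyshev's bound for monic polynomials, the resultant has modulus at least $e^{-CH^2}$ somewhere on that interval. So $\max_\Gamma(|g|+|\partial g|)\ge\exp(-H^C)$, and (B.1) gives the claim.

*Step 3.* Let $e_1,\dots,e_M$ be the monomials of degree at most $d$, and put
$$E=\det(\partial^je_l)_{0\le j<M,\ 1\le l\le M}.$$
This is an integer polynomial of size at most $(2d)^C$. It is nonzero, because $E\circ\gamma$ is the Wronskian of linearly independent analytic functions.

Let $q\in\mathcal P_d$ have largest coefficient $\pm1$. Replacing the corresponding column by $(\partial^jq)_j$ changes the determinant at most by a sign. Expansion along that column gives
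$$m(E)\le(2d)^C+\max_{j<M}\log\max_\Gamma|\partial^jq| .$$
Step 2 and (B.1) now yield $m(q)\ge-(2d)^C$. Since $\|q\|\le C^d$ and $\log\max_\Gamma|q|\ge m(q)$, we conclude that $\omega(d)\ge\exp(-(2d)^C)$. ∎
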